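# On Minimizing a Convex Function with a Banded Hessian from Few Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A procedure is derived for minimizing a smooth, strongly convex function whose Hessian has a known, fixed bandwidth. For every ε > 0, it reduces the expected squared error by a factor δ in O(κ^ε log(2/δ)) gradient evaluations, where κ is the condition number. The constant depends only on ε and the bandwidth. No continuity of the Hessian and no decomposition into convex elements is assumed. The proof rests on a property of the level sets of banded convex functions. The procedure is randomized, and only its gradient evaluations are counted.

## 1. Introduction.

Toint [12] introduced sparse symmetric updating so that very large minimization problems could be solved from gradients and the sparsity pattern of the Hessian. It is natural to ask how many gradient evaluations the pattern can save. For a quadratic with a banded Hessian, a few gradient differences determine the whole matrix (see Curtis, Powell and Reid [1], Powell and Toint [10]). For a general convex function, the Hessian at one point may say very little about the Hessian at another.

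Without a pattern, Nesterov's method needs O(√κ log(1/δ)) gradients, and this is optimal in high dimension [8], [9]. The usual worst-case function is tridiagonal. However, the lower bound either confines the method to the span of its gradients or rotates the function, so it leaves the banded case open.

The closest positive result known to us is that of Mokhtari and Patitucci [7]. They exploit a sparsity pattern when the Hessian is Lipschitz continuous, and their bound is polynomial in κ and in that Lipschitz constant. Dong, Jiang, Lee, Padmanabhan and Ye [2] remove the condition number when the objective is a sum of convex elements that can be queried separately. Dual dynamic programming [5] also relies on convex elements. A pattern does not supply such elements. Their existence is a question in itself (see Griewank and Toint [4]), and the gradient of a sum does not reveal the gradients of its terms.

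We show that, for fixed bandwidth, the factor √κ can be replaced by an arbitrarily small power of κ, using randomization and the gradient alone. Several familiar ideas enter the proof: nested dissection [3], the value functions of dynamic programming, and overlapping decomposition in time, as in [11].

The theorem and the procedure are stated in Section 2. Section 3 justifies the procedure, using a property of level sets that is proved in Section 4. Section 5 gives a consequence and the limitations of the result.

## 2. Problem Formulation and Minimization Procedure.

Let $F:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex with an $L$-Lipschitz gradient. Let $x^*$ be its minimizer and put $\kappa=L/\mu$. The sparsity condition is

$$\partial F/\partial x_a\ \text{ does not depend on } x_b \text{ when } |a-b|>w. \tag{1}$$

**THEOREM 1.** *For every $w\ge1$ and $\varepsilon>0$ there are a constant $A(w,\varepsilon)$ and a randomized procedure with the following property. Given $\mu$, $L$, $x^0$ and $\delta\in(0,1)$, and for any $F$ as above, it evaluates $\nabla F$ at most $A\kappa^\varepsilon\log(2/\delta)$ times and returns a point $x$ with*

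$$\mathbb E\|x-x^*\|^2\le\delta\,\|x^0-x^*\|^2. \tag{2}$$

Group the variables into consecutive *nodes* $z_i\in\mathbb R^w$, padding when necessary with dummy variables that enter as $\mu x^2/2$. A vector of nodes is called a *path*. The difference $F(z_0,\dots,z_i,0,\dots)-F(z_0,\dots,z_{i-1},0,\dots)$ is an integral of $\nabla_{z_i}F$, so it depends only on $z_{i-1}$ and $z_i$. Hence

$$F=\sum_i f_i(z_{i-1},z_i). \tag{3}$$

The $f_i$ need not be convex, and they are never evaluated.

*The outer iteration.* Divide the nodes into cores of $r=\lceil\kappa\log(100\kappa)\rceil$ consecutive nodes. For each core, approximately minimize $F$ over that core and its two neighbors, keeping all other nodes at their current values. Retain the result on the middle core. These subproblems fall into four groups, and one gradient evaluation serves all members of a group.

A subproblem whose initial gradient vanishes is already solved. After translation, scaling and padding, any other subproblem takes the following *basic form*. The nodes are $z_0,\dots,z_m$, with $z_0=z_m=0$, and

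$$\mu=1,\qquad \|\nabla F(0)\|=1,\qquad \min F=0,\qquad \kappa\le m=2^\ell .$$

Here $m$ is the least power of two that exceeds both $3r$ and a constant depending on $w$ and $\varepsilon$. We seek a point with $F\le m^{-20}$, with failure probability at most $m^{-20}$, and then project it on the unit ball.

From now on, $C$ denotes constants that depend only on $w$. A quantity is *negligible* if it can be made smaller than any fixed power of $1/m$ by adjusting such constants. Put

$$P(\Gamma)=\{x:\|x\|_\infty\le2,\ F(x)\le\Gamma\}.$$

*Frames.* Suppose we are given finitely many linear restriction maps $v\mapsto v[i]$, each into a space of dimension at most $C$. Write $v^{\otimes2}$ for the tuple of matrices $v[i]v[i]^T$. Tuples are compared in the semidefinite order, separately for each $i$. Given a symmetric compact convex set $\mathcal K$, the *size* of a tuple $S$ is

$$\inf\Big\{\sum_a\lambda_a:\ S\preceq\sum_a(\lambda_av^a)^{\otimes2},\ \ v^a\in\mathcal K,\ \lambda_a\ge0\Big\}. \tag{4}$$

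Countable sums are allowed, and size is subadditive. A *$\Lambda$-frame* for $(X,\mathcal K)$ consists of sets $\mathcal G_i$ of at most $\Lambda$ unit vectors with the following property. For every $x\in X$ there is a tuple $S$ of size at most $\Lambda$ such that

$$x^{\otimes2}\preceq S,\qquad S_i\in\operatorname{cone}\{gg^T:g\in\mathcal G_i\}\quad\text{for all }i. \tag{5}$$

A *window* of level $q$ is an interval of nodes $I=[(a-1)2^q,a2^q]$. For $q\ge1$, let $x_I$ consist of the two end nodes and the middle node of $x$ in $I$, omitting $z_0$ and $z_m$. For a compact convex set $Q$ of paths, let $\hat Q$ be the absolutely convex hull of the vectors $\hat x=(x,1)$, $x\in Q$. A frame for $Q$ means a frame for $(\hat Q,\hat Q)$, with restrictions $(x,s)\mapsto(x_I,s)$. Clearly,

$$\text{if } \hat Q\subset D\hat Q' \text{ and } \hat Q'\subset D\hat Q,\ D\ge1,\text{ then a } \Lambda\text{-frame for } Q \text{ is a } D^2\Lambda\text{-frame for } Q'. \tag{6}$$

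It is proved in Section 4 that every $P(\Gamma)$ has a $\Lambda_0$-frame with $\Lambda_0=O(m^{\varepsilon'})$, for any fixed $\varepsilon'\in(0,1)$. Put $\Lambda=\ell^C\Lambda_0\le m^2$ and $N=C\ell^2$.

*The inner iteration.* Start with $\Gamma=m^3$. Then $P(\Gamma)$ is the whole box, so a frame can be chosen without evaluating anything. Each cycle receives a $\Lambda$-frame for $P(\Gamma)$ and has four steps.

*Step 1.* For each window $I$, list the matrices $S=\sum t_ggg^T\succeq m^{-C}\mathrm{Id}$ that use at most $(3w+1)^2$ vectors $g\in\mathcal G_I$, with each $t_g$ a power of two in $[m^{-C},m^C]$. List the nondegenerate ellipsoids

$$\mathcal E(S)=\{b:\ \hat b^TS^{-1}\hat b\le9N^2\}. \tag{7}$$

There are at most $(\Lambda\ell)^C$ of them.

*Step 2.* Construct spaces $\mathcal V_I$ of paths on $I$, working upwards through the levels. At level zero, $\mathcal V_I$ contains all paths. If $I$ has halves $I'$ and $I''$, let $\mathcal U_I$ consist of the paths whose halves lie in $\mathcal V_{I'}$ and $\mathcal V_{I''}$. Let $F_I$ be the part of the sum (3) inside $I$. Write $u_I(b)$ and $v_I(b)$ for its minima over $\mathcal U_I$ and $\mathcal V_I$ when the end nodes equal $b$.

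Project each listed ellipsoid on the end nodes, double it about its center, and draw $(\Lambda\ell)^C$ uniform points $b$ from it. For each $b$, compute a minimizer $T_I(b)$ in the definition of $u_I(b)$, with negligible error. Let $\mathcal V_I$ be the span of these minimizers and the coordinate vectors of the free end nodes. At level $\ell$ there is just one minimization, and its solution is the output of the cycle.

*Step 3.* Define

$$a_I(x_I)=v_{I'}+v_{I''}-u_I\ge0, \tag{8}$$

with each term evaluated at the appropriate nodes of $x$. Draw $(\Lambda\ell)^C$ uniform points from each listed ellipsoid. At each point compute an estimate $\tilde a_I\ge0$ that satisfies $a_I\le\tilde a_I\le2a_I$ up to negligible errors.

*Step 4.* A *test set* for $I$ is an ellipsoid $\mathcal A$ that lies in a listed ellipsoid $\mathcal E$ and occupies at least a fraction $(\Lambda\ell)^{-C}$ of its volume. Let $t(\mathcal A)$ be the least $t\ge0$ such that $\tilde a_I>t$ at no more than a fraction $\gamma=\ell^{-C}$ of those sample points of $\mathcal E$ that fall in $\mathcal A$. Given paths $y^1,\dots,y^N$, put

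$$M_I=\sum_a y^a_I(y^a_I)^T. \tag{9}$$

Let $B$ denote the Euclidean unit ball. Call a point $x$ of the box *certified* if, for some choice of the $y^a$, all the sets $\mathcal A_I=x_I+\ell M_I^{1/2}B$ are test sets and

$$\sum_I t(\mathcal A_I)\le C\ell\Gamma/\gamma. \tag{10}$$

The closed convex hull $Y$ of the certified points is determined by the data. Choose an $\ell^C\Lambda_0$-frame for $Y$, halve $\Gamma$, and repeat. Stop after the first cycle with $\Gamma\le m^{-21}$. If no such frame exists, return zero.

## 3. Justification of the Procedure.

We first count the evaluations. Each minimization in Steps 2 and 3 has dimension $(\Lambda\ell)^C$ and keeps the end nodes fixed. It therefore needs only the components of $\nabla F$ interior to the window. The ellipsoid method [8] solves it with $(\Lambda\ell)^C$ gradients; by strong convexity, it suffices to return the trial point with the least projected gradient.

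To obtain $\tilde a_I$, let $\phi(t)$, $0\le t\le1$, be $F_I$ on the segment from the minimizer for $u_I$ to the minimizer for $v_{I'}+v_{I''}$. This function is convex and increasing. Hence $\sum_{j\ge1}2^{-j}\phi'(1-2^{-j})$ lies between $a_I$ and $2a_I$, and $C\ell$ terms suffice.

Two gradient evaluations serve all windows of one level. The basic problem therefore uses $(\Lambda\ell)^C$ evaluations in total.

**LEMMA 1.** *Suppose there are at most $Cm$ restriction maps. If $S$ has size less than $\Lambda$, then $S\preceq\sum_{a\le C\log 2m}(\Lambda v^a)^{\otimes2}$ for some $v^a\in\mathcal K$.*

*Proof.* Take a representation (4) and independent random signs. The vector $\sum\pm\lambda_av^a$ lies in $\Lambda\mathcal K$. Each of its restrictions is subgaussian relative to its own covariance, and that covariance dominates $S_i$. In bounded dimension, the empirical covariance of $K\ge C$ independent copies dominates half the true covariance with probability at least $1-2e^{-K/C}$ [14, Theorem 5.39]. Take a union bound over $i$. ∎

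**LEMMA 2.** *Let $Q\subset P(\Gamma)$ be compact and convex, with $\hat P(\Gamma)\subset C\hat Q$. For every $x\in Q$ there are $\bar p\in Q$ and paths $y^1,\dots,y^N$ with $\bar p\pm y^a\in Q$, such that every window has a listed ellipsoid $\mathcal E$ satisfying*

$$x_I,\ \bar p_I\pm y_I^a\in\mathcal E\subset\bar p_I+(\Lambda\ell)^CM_I^{1/2}B,\qquad M_I\succeq m^{-C}\mathrm{Id}. \tag{11}$$

*Proof.* By (6), the current frame is a $C\Lambda$-frame for $Q$. Every $v\in\hat Q$ satisfies $v^{\otimes2}\preceq\hat p^{\otimes2}+\hat p'^{\otimes2}$ for two points $p,p'\in Q$. Also, $\hat Q$ contains a ball of radius $m^{-C}$. Lemma 1 therefore gives a set $\mathcal F_0\subset Q$ of $C\ell$ points, including $x$, with $\sum_{\mathcal F_0}\hat p^{\otimes2}\succeq m^{-C}\mathrm{Id}$.

Given $\mathcal F_j$, add the tuples (5) of its points to obtain $S^j$. Lemma 1 gives a set $\mathcal F_{j+1}\subset Q$ of $C\ell$ points with

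$$\sum_{\mathcal F_j}\hat p^{\otimes2}\preceq S^j\preceq(C\Lambda\ell)^2\sum_{\mathcal F_{j+1}}\hat p^{\otimes2}.$$

Multiply by $4^{-j}$ and sum over $j\le C\ell$. The last term on the right is negligible. With $\hat M=\sum_j4^{-j}\sum_{\mathcal F_j}\hat p^{\otimes2}$, we obtain a tuple $S$ in the cones (5) such that $\hat M\preceq S\preceq(\Lambda\ell)^C\hat M$. By Carathéodory's theorem and rounding upwards, we may take each $S_I$ to be listed.

Give $p\in\mathcal F_j$ a weight $\lambda_p$ proportional to $2^{-j}$, with total weight one. Put $\bar p=\sum\lambda_pp$ and $y^p=\lambda_p(p-\bar p)$. Then $\bar p\pm y^p$ are convex combinations of the points $p$.

The restrictions of $\hat x$ and of each $\lambda_p\hat p$ have $S_I^{-1}$-norm at most one. This gives the memberships in (11). The other two assertions follow by evaluating the matrix inequalities on vectors $(u,-u^T\bar p_I)$. ∎

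We shall use the random path

$$\xi=N^{-1}\sum_a\beta_ay^a,\qquad \beta_a\text{ independent and uniform on }[-1,1]. \tag{12}$$

Its restriction $\xi_I$ lies in $M_I^{1/2}B$ and is log-concave, with covariance $M_I/3N^2$. In bounded dimension, an isotropic log-concave density is at most $C$ everywhere, and at least $1/C$ on the ball of radius $1/9$ [6, Theorem 5.14].

Let $\Phi_q=\sum v_I$ and $\Psi_q=\sum u_I$, summed over the windows of level $q$. These are partial minima of $F$ over linear spaces, so they are nonnegative and convex. They are $m^C$-Lipschitz near the box, since the spaces contain the coordinate vectors of the end nodes. Moreover, $\Psi_\ell$ is constant, and

$$\Phi_0=F,\qquad \Phi_{q-1}=\Psi_q+\sum_{\text{level }q}a_I,\qquad \Psi_q\le\Phi_q. \tag{13}$$

Define the convex sets $Q_q=\{x\in P(\Gamma):\Phi_j(x)\le(1+j/\ell)\Gamma\text{ for }j\le q\}$.

**LEMMA 3.** *Except with negligible probability, $\hat P(\Gamma)\subset2\hat Q_{\ell-1}$. In particular, $\Psi_\ell\le2\Gamma$.*

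*Proof.* Put $\eta=1/4\ell$. We show, by induction on $q$, that each $x\in Q_{q-1}$ has a point $\bar p\in Q_{q-1}$ with

$$x'=(1-\eta)x+\eta\bar p\in Q_q. \tag{14}$$

Comparing support functions then gives $(1-2\eta)\hat Q_{q-1}\subset\hat Q_q$, which proves the lemma.

Condition on the lower levels. For end nodes $b$ and a tuple $(b^0,\dots,b^{2w})$, define the *error* as

$$\min\Big\{F_I\Big(\sum_k\pi_kT_I(b^k)\Big)-u_I(b):\ \pi\text{ a probability vector},\ \sum_k\pi_kb^k=b\Big\}.$$

It is nonnegative, and possibly infinite. If the tuple was sampled, the error bounds $v_I(b)-u_I(b)$.

Let $\tau_I(b)$ be the least number such that, for some listed ellipsoid, a tuple drawn as in Step 2 has error at most $\tau_I(b)$ with probability at least $(\Lambda\ell)^{-C}$. With a sufficiently large sample, a union bound gives $v_I(b)-u_I(b)\le\tau_I(b)$ for all $I$ and all $b$ on a grid in the box of negligible spacing.

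Apply Lemma 2 to $x$ and $Q_{q-1}$, and define $x'$ by (14). Take independent copies $\xi^0,\dots,\xi^{2w}$ of (12), and a uniform probability vector $\pi$. With $\rho=1/20\ell$, put

$$X^k=x'+\tfrac12\eta\rho\Big(\xi^k-\sum_j\pi_j\xi^j\Big).$$

Then $\sum\pi_kX^k=x'$ and $X^k\in(1-\rho)x'+\rho Q_{q-1}$. Hence $\Psi_q(X^k)\le\Psi_q(x')+2\rho\Gamma$. Translate $x'$ and all the $X^k$ by a negligible vector so that $x'$ is on the grid. By (11), their end nodes remain in the doubled ellipsoids.

For each $k$, join the minimizers $T_I$ for the end nodes of $X^k$ into a full path. Convexity of $F$, applied to these paths with weights $\pi$, shows that the errors of all windows add up to at most $3\rho\Gamma$.

Now fix one window and consider the end nodes of the $X^k$. With probability at least $3/4$, the second moment matrix of the differences $X^k-X^0$ is at least $1/C$ times their covariance. This follows from their bounded densities. Given these differences, $X^0$ is an affine image of the uniform simplex, and so is log-concave. On this event, by (11), the tuple therefore has density at most $(\Lambda\ell)^C$ times the sampling density.

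With probability at least $3/4$, the error is also at most four times its mean. Both events hold with probability at least $1/2$. Thus $\tau_I$ is at most four times the mean error, and $\sum\tau_I\le12\rho\Gamma$. Undoing the translation gives $\Phi_q(x')\le\Psi_q(x')+\Gamma/\ell$. With (13), this proves (14). ∎

**LEMMA 4.** *Except with negligible probability, $\hat P(\Gamma)\subset4\hat Y$ and $\hat Y\subset\ell^C\hat P(\Gamma)$.*

*Proof.* For the fixed function $\tilde a_I$, the sets $\mathcal A\cap\{\tilde a_I>t\}$, with $\mathcal A$ an ellipsoid and $t$ real, have bounded VC dimension. Their empirical frequencies in $K$ samples are uniformly accurate to $C\sqrt{(\ell+\log K)/K}$, except with negligible probability [13]. Consequently, for every test set,

$$\operatorname{vol}\big(\mathcal A\cap\{\tilde a_I>t(\mathcal A)\}\big)\le2\gamma\operatorname{vol}\mathcal A,\qquad t(\mathcal A)\le\frac2\gamma\operatorname{mean}_{\mathcal A}\tilde a_I. \tag{15}$$

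Let $x\in Q_{\ell-1}$, apply Lemma 2, and put $x'=(3x+\bar p)/4$. The point $x'+\xi/4$ always lies in $Q_{\ell-1}$. By (13), the sum of all the $a_I$ at this point is at most $2\ell\Gamma$.

Divide the $y^a$ by $CN\ell$ and form the sets $\mathcal A_I$ about $x'$. They are test sets, by (11). On $\mathcal A_I$, the density of $(x'+\xi/4)_I$ is at least $1/(C\operatorname{vol}\mathcal A_I)$. Thus (15) gives (10), and $x'$ is certified. As after (14), it follows that $\hat Q_{\ell-1}\subset2\hat Y$.

Conversely, let $x$ be certified, and form $\xi$ from its certificate. Let $X$ be $x$ plus $q-1$ independent copies of $\xi$. For a fresh $\xi$, let $\mathcal S$ be the set of windows of level $q$ in which $\tilde a_I\le t(\mathcal A_I)$ at both points $X\pm\xi$. Given $X$, each window belongs to $\mathcal S$ with probability at least

$$1-C\gamma(N\ell)^{3w}\ge1-1/2\ell.$$

For every fixed set $\mathcal S$, the function $\Psi_q+\sum_{\mathcal S}a_I$ is convex. Indeed, it is the partial minimum in which the middle nodes of $\mathcal S$ are also prescribed. Apply midpoint convexity to $X\pm\xi$ and average over $\xi$. Up to a negligible term,

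$$(1-1/2\ell)\,\Phi_{q-1}(X)\le\mathbb E_\xi\Psi_q(X+\xi)+\sum_{\text{level }q}t(\mathcal A_I).$$

Iterating with (13) gives $F(x)\le2\Psi_\ell+2\sum t(\mathcal A_I)+\Gamma\le\ell^C\Gamma$. Finally, $P(D\Gamma)\subset x^*+D(P(\Gamma)-x^*)$ for $D\ge1$, by convexity. ∎

By Lemma 4 and (6), the frame required in Step 4 exists, and it is a $\Lambda$-frame for $P(\Gamma/2)$. The losses do not accumulate, because each cycle starts again from the bound $\Lambda_0$. The choice can be made from a finite list: rounding the vectors of a frame by negligible amounts and adding the coordinate vectors costs only a constant factor. Lemma 3 now shows that the basic problem is solved.

*Proof of Theorem 1.* Return to the original function, and let $e=x-x^*$ be the current error. Consider a subproblem with free nodes $W$, adjacent fixed nodes $\partial W$, and minimizer $x^W$. Strong convexity gives $\|x^W-x^*|_W\|\le\kappa\|e_{\partial W}\|$.

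Imagine gradient descent for this subproblem, with step $1/L$, started at $x^*|_W$. By (3), the middle core does not move during the first $r$ steps. Each step reduces the distance to $x^W$ by the factor $1-1/\kappa$. Hence, on the middle core, $x^W$ and $x^*$ differ by at most $\|e_{\partial W}\|/100$.

In basic form, the minimizer has norm between $1/\kappa$ and $1$. The computed solution therefore has mean squared error at most $m^{-16}\|x|_W-x^W\|^2$. Each node belongs to at most five of the sets $W\cup\partial W$. Summing over the cores shows that an outer iteration divides $\mathbb E\|e\|^2$ by at least four. It uses $(\Lambda\ell)^C$ evaluations, which is $O(\kappa^\varepsilon)$ when $\varepsilon'$ is small enough. ∎

## 4. Properties of the Level Sets.

It remains to prove that frames exist. In this section the restrictions of a path are its *blocks* $y[i]=(y_{i-1},y_i)$.

**THEOREM 2.** *Let $F=\sum_{i=1}^mf_i(z_{i-1},z_i)$, with $z_i\in\mathbb R^w$ and continuous $f_i$, be convex on a compact box. Let $x^*$ be a minimizer, let $\Gamma>0$, and let $X$ consist of the vectors $x-x^*$ with $x$ in the box and $F(x)\le F(x^*)+\Gamma$. For every $\varepsilon>0$, the pair $(X,\operatorname{absconv}X)$ has a frame with parameter at most $A(w,\varepsilon)m^\varepsilon$.*

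**COROLLARY.** *The set $P(\Gamma)$ of Section 2 has a frame with parameter $O(m^\varepsilon)$.*

*Proof.* For level $q$, minimize $F$ over all nodes except the multiples of $2^{q-1}$, within the box. Pair each middle node with the following end node, and apply Theorem 2 with $2w$ in place of $w$. The level set is a projection of $P(\Gamma)$, so the vectors in (4) can be lifted. Write $\hat x=(x-x^*,0)+\hat x^*$, include the restrictions of $\hat x^*$ in the frame, and add over the levels. ∎

We prove Theorem 2 by cutting the chain into pieces. On a piece where paths can be steered cheaply from zero and back, the problem decouples. Where steering fails, we find a direction along which the local costs can be made almost invariant. The second case can occur at most $w$ times in a nested sequence of pieces.

*Systems.* Let $\theta\ge\max(100,\log_2m)$. A *system with $j$ directions* consists of the following data:

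- a compact convex set $X$ of paths containing zero;
- a linear map $E$ from $\mathbb R^j$ to paths, a norm on $\mathbb R^j$, and a radius $R\in[1/\theta,\theta^{20}]$;
- continuous positive costs $c_i$ on $D[i]$, where $D=X+\{Eu:\|u\|\le R\}$;
- continuous functions $g_t$ on the node projections $D_t$, with values in a finite-dimensional normed space.

A path on an interval $J$ is *admissible* if each block lies in the corresponding $D[i]$. Its cost is $c_J=\sum c_i$, summed over the blocks of $J$. We require four conditions.

(a) Paths in $X$ have total cost at most one and satisfy $|g_t(x_t)|\le\theta$. Also, $\max c_i\le e^\theta\min c_i$.

(b) On $D[i]$, we have $|g_i(y_i)-g_{i-1}(y_{i-1})|\le\theta c_i(y[i])$.

(c) There are linear functionals $\varphi,\varphi'$ of norm at most $\theta$ such that $c_{[s,t]}(y)+\varphi g_s(y_s)+\varphi'g_t(y_t)$ is convex on admissible paths, for all $s<t$.

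(d) For each $u$ there is a linear functional $\varphi_u$ of norm at most one such that, whenever the arguments lie in their domains,

$$c_i(b+Eu[i])\le\theta c_i(b),\qquad \|u\|\le\varphi_u(\Delta),\qquad|\Delta|\le\theta\|u\|,$$

where $\Delta=g_t(z+(Eu)_t)-g_t(z)$.

Condition (d) makes $u\mapsto(Eu)_t$ injective, so $j\le w$. It also gives $|g_t|\le\theta^{22}$ on $D_t$, and shows that paths in $D$ cost at most $\theta$.

A system can be restricted to an interval, and a constant can be subtracted from all the $g_t$. *Rescaling by $H$* means dividing the costs, the $g_t$ and the norm by $H$. This preserves (b), (c) and (d).

Call a system *ample* if $R=\theta^{20}$. Let $\mathcal K$ be the closed absolutely convex hull of the admissible paths of cost at most $3\theta$. Let $\Lambda_j(m,\theta)$ be the supremum of the best frame parameters for $(X,\mathcal K)$, over systems with $j$ directions and at most $m$ blocks. Define $\Lambda_j^+$ in the same way for ample systems, and put $\Lambda_{w+1}=0$.

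For one block, these numbers are at most $C$. Indeed, a basis of maximal volume chosen from $X[1]$ represents every element with coefficients in $[-1,1]$. For $2\le k\le m$ we shall prove

$$\Lambda_j(m,\theta)\le\theta^C\Lambda_j(\lceil m/k\rceil,\theta)+(k\theta)^C\Lambda_j^+(m,\theta), \tag{16}$$

$$\Lambda_j^+(m,\theta)\le\theta^C\Lambda_j^+(\lceil m/k\rceil,\theta)+(k\theta)^C\big[1+\Lambda_{j+1}(m,(k\theta)^C)\big]. \tag{17}$$

Two nodes or blocks are *congruent* if they differ by the corresponding part of some $Eu$. A *chain in $X$* is a sequence of blocks $b_i\in X[i]$ whose adjacent nodes are congruent. Its cost is $\sum c_i(b_i)$.

**LEMMA 5.** (i) *An admissible path of cost $K$ on a subinterval is the restriction of an element of $C(K+1)\mathcal K$.*

(ii) *In an ample system, a chain of cost $K\le\theta^{15}$ lifts to a path with blocks $b_i+Eu_i[i]$, with $\|u_i\|\le R/4$ and cost at most $\theta K$. Its first node can be any congruent point of $X_s$.*

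*Proof.* (i) Split the path into at most $2K+1$ segments, each of cost at most $\theta$. Through each endpoint choose a path in $D$, and use these paths to extend the segments on both sides. The extensions cost at most $3\theta$. Their sum, minus the paths chosen at the internal endpoints, equals the given path on its interval.

(ii) Matching the nodes determines the $u_i$ successively. As long as the previous bounds hold, (b) and (d) show that $g$ has changed by at most $\theta^{17}$ along the lift. By (a) and (d), the next offset is at most $\theta^{17}+2\theta\le R/4$. ∎

Part (i) provides a *transfer rule*. Suppose every path generating the set $\mathcal K$ of a second system, on a subinterval, is the difference of two admissible paths of the first system, each of cost at most $K$. Then sizes increase by at most a factor $C(K+1)$ on passing to the first system. Tuples are extended by zero outside the subinterval.

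*Smoothing.* Cut the interval into at most $k$ pieces of at most $\lceil m/k\rceil$ blocks. At each cut $t$, including the two ends, choose $w$ paths in $X$ whose nodes at $t$ represent $X_t$ with coefficients in $[-1,1]$. Call all these paths $p^1,\dots,p^K$.

Put $\sigma=1/(8K(\theta+K+2))$. Let the $\beta_a$ be independent, with densities proportional to $\exp(-|\beta-1/4K|/\sigma)$ on $[1/8K,3/8K]$. Define

$$\xi=\sum\beta_ap^a,\qquad Z=X/4,\qquad V=\Big\{\sum v_ap^a:\sum|v_a|\le\sigma\Big\}.$$

Replace $X$ by $Z+V$, and replace $c_i(\cdot)$ and $g_t(\cdot)$ by $\mathbb Ec_i(\cdot+\xi[i])$ and $\mathbb Eg_t(\cdot+\xi_t)$. Since $Z+V+\xi\subset X$, this is again a system.

For each path $y$, some value of $\xi$ makes the old cost of $y+\xi$ at most the new cost of $y$. By the transfer rule, it therefore suffices to find a frame for $Z$ in the smoothed system. We work in that system from now on.

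A shift of the $\beta_a$ with $\sum|v_a|\le\sigma$ changes their density by at most a factor $e$ on the common support, and moves mass at most $e^{-\theta}$ outside it. Hence (a) gives

$$c_i(b+v[i])\le4c_i(b)\qquad(b\in Z[i],\ v\in V). \tag{18}$$

The shift also changes the law by at most $C\sum|v_a|/\sigma$ in total variation. Take $\eta=(k\theta)^{-C_0}$, with $C_0$ large. At a cut $t$, two points of $Z_t+\{(Eu)_t:\|u\|\le R\}$ then satisfy

$$|g_t(z)-g_t(z')|\le\eta(k\theta)^C\qquad\text{if } z-z'\in2\eta(Z_t-Z_t). \tag{19}$$

Let $y$ be admissible on a piece $J$, with ends in these sets, and let $p\in Z$. Apply (c), and bound the boundary terms by (19) and (d). This gives

$$c_J((1-\eta)y+\eta p)\le c_J(y)+\eta(k\theta)^C. \tag{20}$$

The constants on the right do not depend on $C_0$. We may thus assume that the error terms in (19) and (20) are less than $\theta^{-22}/k$.

*Proof of (16).* Put $h=\theta^{-22}$. At most $1/h$ pieces have $c_J(0)>h$. On these, use the restricted system with $X=Z$.

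On any other piece $J=[s,t]$, paths in $\eta Z$ cost at most $2h$, by (20). Along them, $g$ stays within $3\theta h$ of $g_s(0)$, by (19) and (b). Subtract $g_s(0)$ and rescale by $3h$. The radius becomes at least $\theta^{20}$, and on reducing it to that value we obtain an ample system.

Transfer all these frames and add their tuples. ∎

For (17), assume that the system is ample.

**LEMMA 6.** *Let $J=[s,t]$ be a piece, with $1/k\le h\le1$ and $c_J(0)\le h$. There is an initial interval $J_0\subset J$ with the following properties.*

(i) *On the blocks of $J_0$, the set $Z$ has a frame with parameter $(k\theta)^C[1+\Lambda_{j+1}(m,(k\theta)^C)]$.*

(ii) *If $J_0\ne J$, then for each chain $y$ in $Z$ on $J$ of cost at most $h$, there are $p\in Z$ and a chain $y'$ in $Z$ of cost at most $5\theta^2h$. The chain $y'$ starts at a node congruent to a point of $\eta Z_s$, and equals $(1-\eta)y+\eta p$ outside $J_0$.*

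*Proof.* Lift $y$, apply (20), and remove the offsets by (d). This shows that every chain $(1-\eta)y+\eta p$ costs at most $2\theta^2h$.

Let $\psi_a(z)$ be the least cost of a chain in $Z$ on $[s,a]$ from $\eta Z_s$ to $z$, both ends being understood up to congruence. It may be infinite. Taking $y=0$ shows that $\psi_a\le2\theta^2h$ on $\eta Z_a$.

Call a node $\tau$ *blocked* if some chain $y$ on $J$ of cost at most $h$ satisfies

$$\psi_a((1-\eta)y_a+\eta p_a)>3\theta^2h\qquad\text{for all } p\in Z,\ s\le a\le\tau. \tag{21}$$

Let $J_0$ end at the first unblocked node, or let $J_0=J$ if there is none. For (ii), choose $a\in J_0$ and $p$ for which (21) fails. Follow a minimizing chain up to $a$, and then follow $(1-\eta)y+\eta p$.

For (i), the last block of $J_0$ can be treated by itself. On the blocked nodes we construct a system with $j+1$ directions.

We first make $\psi$ continuous. Allow mismatches between nodes, including at the two ends, at a large price per unit distance modulo $E$. As the price increases, these functions increase to $\psi$. By compactness, (21) holds for some finite price.

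Let $y$ now denote a lift of the chain in (21), and put $e=(1-\eta)y$ and $o=\eta y/2$. Let $\chi_a$ be $\psi_a/(\theta^2h)-2$, truncated to $[0,1]$. It is constant on congruence classes, and

$$\chi_a=0\text{ on }\eta Z_a,\qquad\chi_a=1\text{ on }e_a+\eta Z_a. \tag{22}$$

Across any block $b\in Z[i]+\{Eu[i]:\|u\|\le R\}$, it increases by at most $kc_i(b)$.

Put $\nu=\eta/(8\theta+24)$. The new system has $X'=\eta\nu Z$, directions $Eu+u_0e$, norm $\|u\|+|u_0|$, and radius $\nu$. Let $\omega(\beta)=\exp(-\operatorname{dist}(\beta,[0,1])/\nu)$ on $[-\eta/8,1+\eta/8]$, and let $\omega$ vanish elsewhere. Define

$$\begin{aligned}
\alpha_a(z)&=\int_0^1\chi_a(z+o_a+\beta e_a)\,d\beta,\\
c_i'(b)&=2k\int\omega(\beta)\,c_i(b+o[i]+\beta e[i])\,d\beta-\Delta\alpha(b)+1/m,\\
g_a'(z)&=\Big(2k\int\omega(\beta)\,g_a(z+o_a+\beta e_a)\,d\beta,\ \ \lambda\alpha_a(z)\Big).
\end{aligned} \tag{23}$$

Here $\Delta\alpha$ is the increment across the block, $\lambda=5k\theta^{22}$, and the norms of the two components of $g'$ are added. All arguments have the form $\eta\nu p+\zeta y+Eu$, with $p\in Z$, $\zeta\in[\eta/4,1-\eta/4]$ and $\|u\|\le\nu$. They therefore lie in the old domains.

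We check the conditions with $\theta'=(k\theta)^C$. Since $\Delta\alpha\le k\int\omega c_i$, the cost $c_i'$ dominates both $k\int\omega c_i$ and $|\Delta\alpha|$. This gives (b). Condition (c) is preserved by averaging, and the terms $\Delta\alpha$ telescope.

For (d), suppose two points of $D'_a$ differ by $(Eu+u_0e)_a$. Then $|u_0|\le3\nu$. Otherwise a multiple of $e_a$, with coefficient larger than $\nu$, would be congruent to a point of $\eta\nu(Z_a-Z_a)$, contradicting (22).

By (22), the integrand defining $\alpha$ is zero for $|\beta|\le3\nu$ and one for $|\beta-1|\le3\nu$. Thus $\alpha$ changes by exactly $u_0$.

In the other integrals, substitute $\beta-u_0$ for $\beta$. The two weights share mass at least $1/2$, and they differ by at most $2|u_0|$ in $L^1$. On the shared mass, the old condition (d) applies. The rest changes the first component of $g'$ by at most $4k\theta^{22}|u_0|$. Hence the functional $(\varphi_u,\operatorname{sign}u_0)$ gives the lower bound in (d), and the upper bound follows too.

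For the costs, the ratio of the weights is at most $\exp(3)$ on their common support. Outside it, the weights are at most $\exp(-\theta)$, and (a) controls their contribution. Since $\Delta\alpha$ is unchanged, the cost inequality in (d) follows.

Finally, (c) bounds the old costs of the paths $\eta\nu p+\zeta y$ by $\theta^C$. Rescaling by $(k\theta)^C$ therefore gives (a), the term $1/m$ ensuring the bound on $\max c_i'/\min c_i'$.

A path $x$ of new cost at most $3\theta'$ equals $(x+o+\beta e)-(o+\beta e)$. For some $\beta\in[0,1]$, both terms have old cost at most $(k\theta)^C$. The transfer rule proves (i). ∎

*Proof of (17).* Consider a piece $J=[s,t]$ and a power of two $h\in[1/k,\theta^{-11}]$ with $c_J(0)\le h$. Apply Lemma 6, and then apply it in the reverse direction with $5\theta^2h$ in place of $h$. This gives an initial and a final interval, both of which have frames. Call the remaining blocks, if any, *middle blocks*.

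Put $h'=25\theta^4h$. Every $x\in Z$ with $c_J(x)\le h$ gives a chain of cost at most $h'$, whose ends are congruent to points of $2\eta Z_s$ and $2\eta Z_t$. On the middle blocks this chain equals

$$(1-\eta)^2x+\eta(1-\eta)p+\eta p',\qquad p,p'\in Z. \tag{24}$$

Lift all these chains so that they start in $2\eta Z_s$. Let $X^{J,h}$ be the closed convex hull of the lifts and zero.

Along each lift, $g$ stays within $2\theta^2h'$ of $g_s(0)$, by (b) and (19). By (d) and (19), the last node therefore lies in $2\eta Z_t+\{(Eu)_t:\|u\|\le3\theta^2h'\}$.

Both end conditions are convex. Hence, for every path in $X^{J,h}$, the values of $g$ at the two ends are within $4\theta^3h'$ of $g_s(0)$. Condition (c) now bounds its cost by $17\theta^4h'$, and (b) keeps $g$ within $18\theta^5h'$ of $g_s(0)$ throughout.

Subtract $g_s(0)$ and rescale by $\theta^{10}h\le1/2$. With radius $\theta^{20}$ in the new norm, the new domain lies in the old one. We have obtained an ample system on $J$, with the same $j$ and $\theta$.

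For each block, take the union of the following sets of vectors:

- the frame of the restricted system on its piece;
- for every $h$, the frames from Lemma 6 and the frame of $X^{J,h}$;
- the normalized blocks of $Eu^1,\dots,Eu^j$, where the $u^a$ form a basis of maximal volume in the ball of radius $R$.

There are at most $\theta+1$ values of $h$, so the number of vectors satisfies (17). It remains to bound the sizes.

Fix $x\in Z$. Let $h_J$ be the least power of two that is at least $\max(c_J(x),c_J(0),1/k)$. Then $\sum h_J\le6$, so at most $6\theta^{11}$ pieces have $h_J>\theta^{-11}$. On those pieces, use the restricted systems and the transfer rule. On the other pieces, use Lemma 6(i) for the initial and final intervals. These contributions satisfy (17).

For the middle blocks, let $S^J$ be the tuple (5) that covers the lifted chain (24) in $X^{J,h_J}$. We claim that all the $S^J$ together have size at most $\theta^C\Lambda_j^+(\lceil m/k\rceil,\theta)$, with no factor $k$.

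Choose in each of these systems an admissible path $y^J$ of cost at most $3\theta$, and take zero on the other pieces. Removing offsets gives chains in $Z$ of total cost at most $18\theta^{12}+1$.

At each cut, the mismatch is congruent to a point of $2\eta(Z_t-Z_t)$. Cancel it by adding a combination of the $p^a$ to all later pieces. The accumulated correction $v^J$ has coefficients of total absolute value at most $Ck\eta$, so it lies in $V$. By (18), we obtain a single chain of cost at most $\theta^{15}$. Lemma 5 gives a path $y\in\theta^C\mathcal K$ such that

$$y^J[i]=y[i]-v^J[i]+Eu_i[i],\qquad\|u_i\|\le2R. \tag{25}$$

The squares of the last two terms are dominated by $C(k\eta)^2\sum(p^a)^{\otimes2}$ and $C\sum(Eu^a)^{\otimes2}$. Both tuples have size at most $C$.

A representation (25), with the bounds doubled, also holds for arbitrary elements $y^J$ of the respective sets $\mathcal K$. To see this, take convex combinations and separate the pieces with positive and negative signs. Applying Lemma 1 to each $S^J$ and joining the resulting vectors term by term proves the claim.

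By (24), we have now found a tuple $S$ in the required cones, of size bounded as in (17), such that

$$x^{\otimes2}\preceq S+\sum_{a=1}^{2k}(C\eta\,\tilde p^{\,a})^{\otimes2},\qquad\tilde p^{\,a}\in Z.$$

Apply the same inequality to each $\tilde p^{\,a}$, and continue. Since $2kC\eta<1/2$, the remainder tends to zero and the total size at most doubles. The cones are closed, so (17) follows. ∎

*Proof of Theorem 2.* We claim that, for every $\varepsilon>0$, the numbers $\Lambda_j$ and $\Lambda_j^+$ are at most $\theta^Am^\varepsilon$, for some $A=A(w,\varepsilon)$. Proceed in the order $\Lambda_w^+,\Lambda_w,\Lambda_{w-1}^+,\dots,\Lambda_0$. In (16) or (17), take $k=\lceil\theta^{4C/\varepsilon}\rceil$, or the current length if that is smaller. Iterating the first term costs a factor at most $\theta^{2C}m^{\varepsilon/4}$. The second term is bounded by the preceding case with exponent $\varepsilon/2$. This proves the claim.

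Normalize $F(x^*)=0$. Let $V_t(z)$ and $W_t(z)$ be the minima over the box of $\sum_{i\le t}f_i$ and $\sum_{i>t}f_i$, subject to $z_t=z$. Define

$$c_i=\frac{(V_{i-1}+f_i-V_i)+(f_i+W_i-W_{i-1})}{4\Gamma}+\frac1{2m},\qquad g_t=\frac{V_t+W_t}{4\Gamma}. \tag{26}$$

Both brackets are nonnegative, and each sums to at most $F$. The second minus the first is $4\Gamma(g_i-g_{i-1})$. This gives (a) and (b).

Apart from a constant, $c_{[s,t]}+g_s+g_t$ equals $(V_s+\sum_{s<i\le t}f_i+W_t)/2\Gamma$. This is a partial minimum of $F/2\Gamma$, so (c) holds.

We therefore have a system with $j=0$ and $\theta=\max(100,\log_2m)$. An admissible path $y$ of cost at most $3\theta$ has $x^*+y$ in the box and $F(x^*+y)\le C\theta\Gamma$. Hence $\mathcal K\subset C\theta\operatorname{absconv}X$, and the theorem follows. ∎

## 5. Additional Remarks.

Strong convexity can be removed in the usual way. Suppose that $F$ is convex, satisfies (1), has an $L$-Lipschitz gradient, and has a minimizer within a known distance $R$ of $x^0$. Apply Theorem 1 to $F+\delta\|x-x^0\|^2/2R^2$. This gives expected objective error at most $\delta$ in $O((1+LR^2/\delta)^\varepsilon)$ gradient evaluations, for every $\varepsilon>0$. Without the band, the corresponding exponent in high dimension is $1/2$.

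The reason for the extra directions in Section 4 can be seen from $F=\sum\phi_i(z_i-z_{i-1})$, with $z_0=0$, when each $\phi_i$ is very steep for negative arguments. A path that has left zero cannot return cheaply, so the pieces do not decouple. They do decouple modulo constant paths. Lemma 6 constructs a direction with this role whenever steering fails.

Theorem 1 concerns the information in exact gradients. No useful bound is proved on the arithmetic or storage, in particular for the choice of a frame in Step 4. The constants obtained are very large, and the bandwidth must be fixed. The proof does not show that randomization can be avoided, or that $\kappa^\varepsilon$ can be replaced by a power of $\log\kappa$.

## 6. Conclusion.

For smooth, strongly convex functions, a known band of fixed width lets a randomized method use fewer gradient evaluations per digit than any positive power of the condition number, up to a constant, uniformly in the dimension. Only the pattern and the gradient are used. Whether a comparable saving can be obtained with arithmetic work close to that of a sparse updating method remains open.
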